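# Bootstraps Open an Explicit Spectral Gap in Singular Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine the smallest eigenvalue $\lambda_0$ of the average of $k$ bootstrapped Pearson correlation matrices, for $n$ objects and $t\le n$ features, as $t\to\infty$. The data are i.i.d., with finite moments and kurtosis $\kappa>1$, and may be discrete. At fixed $k$ and $q=n/t$, the product $t\lambda_0$ converges to $\frac{\kappa-1}{4}L_k(q)$, where $L_k$ is given by a formula that does not involve the law of the data. This limit is positive exactly when $k>\frac{e}{e-1}q$, and it vanishes quadratically at the threshold. I also obtain the limit when $k$ diverges, with $n$ as large as $t^{2-\varepsilon}$. It shows a second transition at $k$ of order $\log n$: at fixed $q>1$, the eigenvalue rises there from $\frac{\kappa-1}{4n}$ to $\frac{\kappa-1}{4t}$.

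## 1 Introduction

Portfolio selection [1] and the inference of gene networks [2] both require the inverse of a correlation or covariance matrix. The sample matrix has no inverse when there are at least as many objects ($n$) as features ($t$). Common remedies are shrinkage [3] and the computation of a nearby admissible matrix [4]. Bongiorno [5] proposed instead to average the Pearson matrices of $k$ bootstrap copies of the data, and argued that the average becomes positive-definite once $k>\frac{e}{e-1}\frac nt$. Wang, Du and Fan [6] studied the same estimator for continuous data. They gave conditions for almost sure positive-definiteness in finite samples, and proved consistency in fixed dimension.

Ref. [5] treats the null spaces of the copies as if they were in general position. This step needs justification, because it fails for covariance matrices, whose bootstrap average has rank at most $t-1$ for every $k$. The regularization comes entirely from the small differences between the standard deviations of a row in different copies. A dimension count also gives no control of the inverse. To my knowledge, the literature contains neither the asymptotic value of the smallest eigenvalue nor a proof of the threshold for discrete data.

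In this work, I compute the limit of the rescaled smallest eigenvalue, with its constant, all the way down to the threshold. The entries are assumed i.i.d., which includes the standard normal model. The threshold of Ref. [5] follows as the point where this limit vanishes. The formula also shows that reaching the threshold does not produce the full gap: until $k$ is of order $\log n$, some rows have almost the same variance in every copy, and they keep the eigenvalue low.

Several ideas in the proof have earlier sources. The variational problem has the form of Lehner's formula [7], as developed for smallest singular values of free operators by Parmaksiz and van Handel [8]. Such operators approximate Gaussian matrices [9]. Here the normalization of a row is a nonlinear function of that row, and I prove the two bounds directly. The lower bound adds rows one at a time, in the spirit of the barrier method [10, 11, 12] and of random characteristics [13]. The upper bound uses standard leave-one-out resolvent identities [14]. An edge governed by a few atypical coordinates is known for deformed Wigner matrices [15].

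## 2 The Smallest Eigenvalue of the Bootstrap Average

Let $\mathbf X\in\mathbb R^{n\times t}$ contain the data. For each $b=1,\dots,k$, independently draw $t$ columns with replacement, and let $\mathbf C^{(b)}$ be the Pearson matrix of the resulting rows. A row that is constant in a copy is standardized to zero. Let $\lambda_0$ be the smallest eigenvalue of
$$\langle\mathbf C\rangle=\frac1k\sum_{b=1}^k\mathbf C^{(b)} .$$

**Assumptions.** The entries of $\mathbf X$ are i.i.d. with a fixed law that has mean 0, variance 1, all moments finite, and fourth moment $\kappa>1$. Moreover $t\to\infty$, $n\ge t$, and $k\le t^{1-\varepsilon_0}$ for some fixed $\varepsilon_0>0$.

The condition $\kappa>1$ excludes only the symmetric two-point law. Each row may have its own location and scale, since Pearson matrices ignore both. Write
$$q=\frac nt,\qquad y=\frac tn,\qquad \theta=\frac n{kt},\qquad p=1-e^{-k},\qquad \tau=\frac{\sqrt{\kappa-1}}2 .$$
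In limit formulas the same letters denote the limits.

**Theorem 1.** *Fix $\delta>0$. If $k\ge(1+\delta)\frac e{e-1}q$, then $\mathbb P(\lambda_0>0)\to1$ and $1/\lambda_0=O_{\mathbb P}(n)$. If $k\le(1-\delta)\frac e{e-1}q$, then $\mathbb P(\lambda_0=0)\to1$.*

The exact limits involve three functions. Let $\omega=(\omega_1,\dots,\omega_k)$ have independent Poisson(1) coordinates, and put $\nu_b=\omega_b/(1+z\omega_b)$ for $z\ge0$. With $0/0=0$, define
$$\psi(z)=\mathbb E\,\nu_1,\qquad \psi_k(z)=k\,\mathbb E\frac{\nu_1\nu_2}{\nu_1+\dots+\nu_k},\qquad F(s)=\mathbb E\frac1{s+\chi^2_{k-1}/k}.$$

**Theorem 2.** *Let $k\ge2$ be fixed and $n/t\to q\in[1,\infty)$. Then $t\lambda_0\to\tau^2L_k(q)$ in probability, where*
$$L_k(q)=\sup\left\{\psi_k(z)\Big(\frac p{qF(s)}-s\Big)\;:\;s,z>0,\quad (k-1)z\psi_k(z)\ge q\big(1-sF(s)\big)\right\}.\tag{1}$$
*Put $q_c=(1-1/e)k$. Then $L_k(q)>0$ for $q<q_c$, and $L_k(q)=0$ otherwise. As $q\uparrow q_c$, one has $L_k(q)\sim c_k(q_c-q)^2$, with $c_k>0$ given in Eq. (22).*

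**Theorem 3.** *Let $k\to\infty$, $t/n\to y\in[0,1)$, $n/(kt)\to\theta\in[0,\infty)$ and $(2\log n)/k\to\ell\in[0,\infty]$. Let $\rho\in[0,1]$ solve $\rho-1-\log\rho=\ell$. Then $t\lambda_0\to\tau^2L$ in probability, where*
$$L=\sup_{\gamma>0}\ \min\left\{\psi(\theta\gamma)-\frac{1-y}\gamma,\ \ \rho\,\psi(\theta\gamma)+\frac y\gamma\right\}.\tag{2}$$

For example, at fixed $q>1$ and $k\to\infty$ one has $\theta=0$. The two terms in Eq. (2) then meet at $1/\gamma=1-\rho$, so that
$$\lambda_0\sim\frac{\kappa-1}4\left(\frac\rho t+\frac{1-\rho}n\right).\tag{3}$$
Both suprema are nonnegative, as one sees by sending $z$ or $\gamma$ to infinity.

## 3 The Reduction to $k$ Dimensions

It suffices to argue along subsequences. Except for the second half of Theorem 1, which is a rank count, I may assume that $\theta$ has a finite limit, that $y$ and $(2\log n)/k$ have limits, and that $k\ge2$ is constant or diverges. In particular $t\le n\le Ct^2$.

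Constants $c,C>0$ do not depend on $t$, and "whp" means with probability tending to one. The operator, Frobenius, trace and $L^r$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_r$. The notation $U\prec a$ means $\|U\|_r\le t^{o(1)}a$ for every fixed $r$. It implies $|U|\le t^{o(1)}a$ outside an event of probability $t^{-10}$, which permits union bounds over rows and copies.

I use three classical results.

* *Burkholder's inequality* [16]. Martingale differences satisfy $\|\sum D_m\|_r^2\le C_r\sum\|D_m\|_r^2$ for $r\ge2$. For centered i.i.d. pairs $(a_j,a_j')$ with all moments, it gives
$$\|v^\top a\|_r\le C_r|v|,\qquad \|a^\top Ta'-\mathbb E\,a^\top Ta'\|_r\le C_r\|T\|_F.\tag{4}$$
For the second bound, treat the diagonal and the two triangular parts of $T$ separately.
* *The matrix Chernoff bound* [17]. If $\mathbf Z$ has $n$ i.i.d. rows $Z_i$ of dimension polynomial in $n$, and $\max_i|Z_i|^2\le a$ whp, then $\|\mathbf Z\|^2\le C(n\|\mathbb EZ_1Z_1^\top\|+a\log n)$ whp.
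* *The Bai–Yin theorem* [18]. An $n\times m$ matrix with i.i.d. entries as above has smallest singular value $\sqrt n-\sqrt m+o_{\mathbb P}(\sqrt n)$ if $m/n$ has a limit in $(0,1)$.

For positive semidefinite matrices $A$ and $N$, define
$$A[N]=A^{1/2}(I+A^{1/2}NA^{1/2})^{-1}A^{1/2}.$$
This matrix has the same range as $A$, and equals $(A^{-1}+N)^{-1}$ when $A$ is invertible. The following facts extend from that case by continuity. The matrix $A[N]$ increases with $A$, decreases with $N$, and satisfies
$$A[N][N']=A[N+N'],\qquad A[N]-A[N']=A[N](N'-N)A[N'],$$
$$(v+Na)^\top A[N](v+Na)\le v^\top Av+a^\top Na\qquad\text{for all vectors }v,a.\tag{5}$$
If $N$ is invertible, then $A[N]=N^{-1}-N^{-1}(A+N^{-1})^{-1}N^{-1}$. In that case $A[N]\preceq N^{-1}$, and a change of rank $m$ in $A$ changes $A[N]$ by rank at most $m$.

### 3.1 The weights

Let $w_{bj}$ count the draws of column $j$ in copy $b$. Put $w_j=(w_{bj})_b\in\mathbb R^k$ and $W_j=\operatorname{diag}(w_j)$, so that $\sum_jW_j=tI$. In $\mathbb R^k$, let $e_0=\mathbf 1/\sqrt k$, $\Pi=e_0e_0^\top$ and $P=I-\Pi$. Define
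$$B=\frac1{\sqrt t}P\,(w_1,\dots,w_t),\qquad S=\frac{\sqrt{kt}}\tau\,\Pi+P,\qquad \Omega=\Pi+\theta P,$$
$$A_j=\theta\,SW_jS,\qquad M(N)=\frac1n\sum_{j=1}^tA_j[N].$$

For a weight vector $w$, put $\nu_b=w_b/(1+zw_b)$ and $V_z(w)=\operatorname{diag}(\nu)-\nu\nu^\top/|\nu|_1$, with $V_z(0)=0$. Then
$$v^\top V_z(w)v=\min_{a\in\mathbb R}\sum_b\nu_b(v_b-a)^2,\qquad \mathbb EV_z(\omega)=\psi_k(z)P.$$
It follows that $\psi_k$ is positive, continuous and decreasing, and that $z\psi_k(z)$ is strictly increasing. Taking traces gives
$$(k-1)\psi_k(z)=\mathbb E\Big[\sum_b\nu_b-\frac{\sum_b\nu_b^2}{\sum_b\nu_b}\Big].\tag{6}$$
The last ratio is at most $\max_b\omega_b$, so $\psi_k\to\psi$ uniformly as $k\to\infty$.

**Lemma 1.** *Every subsequence has a further subsequence along which the following hold almost surely.*

*(a) Eventually $\max w_{bj}\le\log t$. The number of $j$ with $w_j\ne0$ is $(p+o(1))t$, and $\|BB^\top-P\|\to0$.*

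*(b) If $\|N-\alpha\Pi-\beta P\|\to0$ for constants $\alpha,\beta>0$, then, uniformly in $g\perp e_0$,*
$$(e_0+g)^\top M(N)(e_0+g)=(1+o(1))\Big(\frac{py}\alpha+\psi_k(\theta\beta)\frac{|g|^2}k\Big).\tag{7}$$
*Here $y=t/n$ is the finite-size value.*

*Proof.* A weight, or a Poisson(1) variable, exceeds $\log t$ with probability at most $1/\lceil\log t\rceil!$. This decays faster than any power of $t$. I claim that
$$\Big\|\frac1t\sum_jf(w_j)-\mathbb Ef(\omega)\Big\|\to0\quad\text{in probability}\tag{8}$$
if $f(w)=(w-\mathbf 1)(w-\mathbf 1)^\top$, or if $0\preceq f(w)\preceq(1+\max_bw_b)I$. The function $f$ may depend on $t$.

Set $f(w)$ to zero when $\max_bw_b>\log t$, which changes its mean by $o(1)$. Suppose first that the $w_j$ are independent copies of $\omega$. For a unit vector $v$, the variables $v^\top f(w_j)v$ have subexponential norm $O(\log^2t)$. For the first choice of $f$, this follows from Hoeffding's inequality conditionally on the truncation. Bernstein's inequality and a $1/4$-net [19] bound the probability of a deviation $\delta\in(0,1)$ by
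$$2\cdot9^k\exp(-c\delta^2t/\log^4t).$$
The true weights are these Poisson weights conditioned on $\sum_jw_{bj}=t$ for all $b$. This event has probability at least $(e\sqrt t)^{-k}$. Since $k\le t^{1-\varepsilon_0}$, Eq. (8) follows, and with it (a).

For (b), monotonicity and continuity reduce the claim to $N=\alpha\Pi+\beta P$ with $\alpha,\beta$ rational. One has $A_j[N]=\theta S\,W_j[\theta SNS]\,S$, and $\theta SNS$ is $\theta\beta I$ plus a multiple of $\Pi$. For $w_j\ne0$ and $z=\theta\beta$, the Sherman–Morrison formula gives
$$A_j[N]=\theta V_z(w_j)+\frac{(e_0+a_j)(e_0+a_j)^\top}{\alpha-\beta\tau^2/(kt)+\tau^2k/(n|\nu|_1)},\qquad a_j=\frac{\tau P\nu}{\sqrt t\,|\nu|_1}.$$
Here $|\nu|_1\ge c$ and $|a_j|^2/\theta\le\tau^2k/n\to0$. Uniformly in $j$, therefore,
$$\Omega^{-1/2}A_j[N]\Omega^{-1/2}=V_z(w_j)+1_{\{w_j\ne0\}}\Pi/\alpha+o(1).$$
Average over $j$, and use Eq. (8) and $y\theta=1/k$. Only countably many convergences in probability have been used, so they hold almost surely along a common subsequence. ∎

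From now on I condition on weights with these properties. Conclusions in probability transfer back by dominated convergence.

### 3.2 The bootstrap variances

For a row $x$ of $\mathbf X$, set
$$\tilde x_j=\frac{1-x_j^2}{2\tau},\qquad g=B\tilde x,\qquad h=e_0+g,\qquad \xi=\frac{|g|^2}k.$$
The $\tilde x_j$ are i.i.d. with mean 0 and variance 1. As Lemma 3 will show, $g$ describes how the inverse standard deviation of the row varies across the copies. Lemma 1 and Eq. (4) give $\|\mathbb Ehh^\top-I\|\to0$ and
$$\|v^\top h\|_r\le C_r|v|,\qquad \|g^\top Tg-\mathbb Eg^\top Tg\|_r\le C_r\|T\|_F,\qquad \|\xi-\mathbb E\xi\|_r\le\frac{C_r}{\sqrt k},\tag{9}$$
with $\mathbb E\xi=1-1/k+o(1)$.

The columns $B_j$ of $B$ have length at most $\sqrt{k/t}\log t\to0$. By the central limit theorem, $v^\top g$ is asymptotically standard normal for every sequence of unit vectors $v\perp e_0$. For fixed $k$, the vector $g$ thus converges in law to a standard Gaussian vector of $e_0^\perp$.

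**Lemma 2.** *Let $k\to\infty$, and define $\rho$ as in Theorem 3. If $u<\rho$, then $n\,\mathbb P(\xi\le u)\to0$. If $u>\rho$, then eventually $\mathbb P(\xi\le u)\ge n^{-1+c}$ for some $c>0$.*

*Proof.* Suppose first that $k=O(\log t)$, that is, $\ell>0$. Let $\varphi$ be the characteristic function of $\tilde x_1$, and let $G$ be standard Gaussian in $\mathbb R^k$. For fixed $s>0$,
$$\mathbb Ee^{-s|g|^2/2}=\mathbb E\prod_j\varphi(\sqrt s\,G^\top B_j).$$
The event $|G|>\log t$ has probability at most $e^{-c\log^2t}$. On its complement $\sum_j|G^\top B_j|^3=o(1)$, so the product is $(1+o(1))e^{-s|B^\top G|^2/2}$. Hence
$$\mathbb Ee^{-sk\xi/2}=(1+s)^{-k/2+o(k)}.$$
This implies, for $0<u<1$,
$$\mathbb P(\xi\le u)=\exp\Big(-\frac k2\big(u-1-\log u+o(1)\big)\Big).\tag{10}$$
The upper bound is Markov's inequality with $s=1/u-1$. For the lower bound, tilt the law by $e^{-sk\xi/2}$ with $s=1/u'-1$ and $u'<u$. The Laplace transform at nearby values of $s$ shows that $\xi\to u'$ in probability under the tilted law. Undo the tilt and let $u'\uparrow u$. Eq. (10) proves the lemma for $\ell>0$.

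If $\ell=0$, then $\rho=1$ and the second claim follows from Eq. (9). For the first, split the copies into groups of sizes between $C\log n$ and $2C\log n$. The quantity $|g|^2$ is at least the sum of the squared deviations of its coordinates from their group means. The calculation above applies uniformly to each group. For large $C$, the mean squared deviation in a given group is at most $u$ with probability at most $n^{-3}$. A union bound over the groups concludes. ∎

### 3.3 The Gram matrix

Let $\phi=h\otimes x/\sqrt n\in\mathbb R^k\otimes\mathbb R^t$ and $\mu=\mathbb E\phi$. Let $\Phi$ have the i.i.d. rows $\phi_i$ built from the rows of $\mathbf X$. Viewed as a $k\times t$ matrix, $\sqrt n\,\mu$ equals $\mathbb E[\tilde x_1x_1]B$. Thus $(P\otimes I)\mu=\mu$ and $|\mu|^2\le Ck/n$. Eq. (4) gives
$$\|u^\top(\phi-\mu)\|_r\le\frac{C_r|u|}{\sqrt n},\qquad \|\phi^\top T\phi\|_r\le C_r\frac{\|T\|_*+k\|T\|}n\quad(T\text{ symmetric}).\tag{11}$$
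The second bound follows from the first by diagonalizing $T$.

Let $H$ act on the $b$-th copy of $\mathbb R^t$ as $H_b=\operatorname{diag}(w_{b\cdot})-w_{b\cdot}w_{b\cdot}^\top/t\succeq0$. Put
$$\tilde A=\theta(S\otimes I)H(S\otimes I),\qquad A=\tilde A-\frac{\tilde A\mu\mu^\top\tilde A}{\mu^\top\tilde A\mu},\qquad K=\Phi A\Phi^\top,$$
with $A=\tilde A$ if the denominator vanishes. Then $A\mu=0$, so the first bound in Eq. (11) applies to $u^\top\phi$ for $u\in\operatorname{ran}A$.

Let $A^\circ=\bigoplus_jA_j$, where $A_j$ acts on the $k$ coordinates of column $j$. One has $0\preceq A\preceq A^\circ$ and $\operatorname{rank}(A^\circ-A)\le k+1$. Taking the trace separately over the ranges of $\Pi\otimes I$ and $P\otimes I$ gives
$$\|A[\eta I]\|\le1/\eta,\qquad \operatorname{tr}A[\eta I]\le t/\eta+n\qquad(\eta>0).\tag{12}$$
Write $\lambda_0(K)\le\lambda_1(K)$ for the two smallest eigenvalues of $K$.

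**Lemma 3.** *Whp, $\ \sqrt{\lambda_0(K)}-t^{-c}\le(1+o(1))\sqrt{t\lambda_0}/\tau\le\sqrt{\lambda_1(K)}+t^{-c}$.*

*Proof.* The variance of row $x$ in copy $b$ is
$$1-\frac{2\tau}t\sum_jw_{bj}\tilde x_j-\Big(\frac1t\sum_jw_{bj}x_j\Big)^2.$$
Both averages are $\prec t^{-1/2}$. Whp, for all rows and copies, the inverse standard deviation is therefore
$$d_b=1+\frac\tau t\sum_jw_{bj}\tilde x_j+O(t^{-1+o(1)}).$$
If $\bar d$ is the mean of the coordinates of $d$, this gives
$$d=\bar d\,\frac\tau{\sqrt t}(Sh+\mathbf r),\qquad |\bar d-1|+\max_b|\mathbf r_b|\le t^{-1/2+o(1)}.$$
Now $\langle\mathbf C\rangle_{il}=(kt)^{-1}(d_i\otimes x_i)^\top H(d_l\otimes x_l)$. Up to conjugation by $\operatorname{diag}(\bar d_i)$, the matrix $t\langle\mathbf C\rangle/\tau^2$ is thus the Gram matrix of the vectors
$$(kt)^{-1/2}H^{1/2}\big((Sh_i+\mathbf r_i)\otimes x_i\big).$$
The terms $\mathbf r_i$ contribute a matrix whose squared norm is at most
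$$\|H\|\,\max_{i,b}|\mathbf r_{ib}|^2\,\|\mathbf X\|^2/t\le t^{o(1)}n/t^2\le t^{-2c},$$
by the matrix Chernoff bound. Without them the Gram matrix is $\Phi\tilde A\Phi^\top$. This exceeds $K$ by a positive semidefinite matrix of rank at most one, and interlacing concludes. ∎

The next lemma deals with the dependence between $h$ and $x$.

**Lemma 4.** *Let $\gamma\ge0$ be a function of $x$, possibly depending on $t$, with $\gamma\prec1$. Let $0<\eta\le1$ satisfy $1/\eta\le t^{o(1)}$. Put*
$$\mathcal N=n\,\mathbb E[\gamma\phi\phi^\top]+\eta I,\qquad N=\mathbb E[\gamma hh^\top]+\eta I.$$
*Then $\phi^\top A[\mathcal N]\phi-h^\top M(N)h\prec\sqrt{k/t}$.*

*Proof.* Let $Q=A^\circ[\mathcal N]$ and $Q'=A^\circ[N\otimes I]$. The matrix $Q-A[\mathcal N]$ has rank at most $k+1$ and norm at most $1/\eta$. By Eq. (11), replacing $A[\mathcal N]$ by $Q$ costs $\prec k/n$.

Every $T\succeq0$ satisfies $T\preceq2(\Pi T\Pi+PTP)$. Since $PA_jP\preceq\theta(\log t)P$, it follows that $A_j[\eta I]\preceq t^{o(1)}\Omega$. Hence $Q,Q'\preceq t^{o(1)}\Omega\otimes I$.

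Put $\hat h=\Omega^{1/2}h$, so that $|\hat h|^2=1+q\xi\prec q$. Conjugating $\mathcal N-N\otimes I$ by $\Omega^{1/2}\otimes I$ gives
$$\Delta=\mathbb E\big[\gamma\,\hat h\hat h^\top\otimes(xx^\top-I)\big].$$
The variables $x_jx_l-\delta_{jl}$, $j\le l$, are orthogonal and have bounded variances. Bessel's inequality yields $\|\Delta\|_F^2\le C\,\mathbb E[\gamma^2|\hat h|^4]\le t^{o(1)}q^2$. Since $\|\Omega\|\le C$ and $\operatorname{tr}(\Omega\otimes I)\le2n$,
$$\|Q'-Q\|_*=\|Q'(\mathcal N-N\otimes I)Q\|_*\le t^{o(1)}q\sqrt n.$$
Replacing $Q$ by $Q'$ therefore costs $\prec q/\sqrt n+k/n\le C\sqrt{k/t}$.

Finally, with $Y_j=\Omega^{-1/2}A_j[N]\Omega^{-1/2}$,
$$\phi^\top Q'\phi-h^\top M(N)h=\frac1n\,\hat h^\top\Big(\sum_j(x_j^2-1)Y_j\Big)\hat h.$$
Here $\|Y_j\|_F\le t^{o(1)}\sqrt k$. Applying Eq. (4) entrywise, the sum has Frobenius norm $\prec\sqrt{kt}$. The last error is $\prec q\sqrt{kt}/n=\sqrt{k/t}$. ∎

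## 4 The Lower Edge of a Gram Matrix

In this section $\mathbf Z$ has i.i.d. rows $Z_1,\dots,Z_n$, distributed as a random vector $Z$ whose dimension and law may depend on $n$.

**Lemma 5.** *Let $A\succeq0$ be any deterministic matrix with $\|A\|\le C_0$ and $\operatorname{tr}A\le C_0n$. Suppose that $\|u^\top Z\|_8\le C_0|u|/\sqrt n$ for $u\in\operatorname{ran}A$, and put $\Sigma=n\,\mathbb EZZ^\top$. For fixed $\varepsilon\in(0,1)$, whp,*
$$\mathbf ZA\mathbf Z^\top\succeq\operatorname{diag}\big(Z_i^\top A[\Sigma+2\varepsilon I]Z_i-1-\varepsilon\big).$$

*Proof.* Project onto $\operatorname{ran}A$ and work in that space. Put $T=(\Sigma+2\varepsilon I)/n$, so that $\|T\|\le C/n$, and let $A^{(m)}=A[(n-m)T]$. Starting from $Q_0=A^{(0)}$, define
$$Q_m=Q_{m-1}+Q_{m-1}\Big(\frac{\Sigma+\varepsilon I}n-Z_mZ_m^\top\Big)Q_{m-1},$$
$$\Lambda_m=Z_m^\top Q_{m-1}Z_m-1-\frac{2n}\varepsilon|TQ_{m-1}Z_m|^2.$$
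Let $f_m=\|Q_m\|_F^2/n$, so that $f_0\le C_0^2$. Let $\sigma$ be the first $m\le n$ with $f_m>\log n$, or $n$ if there is none.

*Step 1: a deterministic inequality.* For large $n$, all $m\le\sigma$ and all $u,v$,
$$\Big(u+\sum_{i\le m}v_iZ_i\Big)^\top A^{(m)}\Big(u+\sum_{i\le m}v_iZ_i\Big)\ge u^\top Q_mu+\sum_{i\le m}\Lambda_iv_i^2.\tag{13}$$
This is an equality for $m=0$. For the induction step write $Q=Q_{m-1}$ and $a=Qu$. Apply Eq. (5) to $A^{(m-1)}=A^{(m)}[T]$, and use the induction hypothesis at $u+v_mZ_m+Ta$. The left side of Eq. (13), minus $\sum_{i<m}\Lambda_iv_i^2$, is then at least
$$u^\top Qu+a^\top Ta+v_m^2Z_m^\top QZ_m+2v_mZ_m^\top a+2v_mZ_m^\top QTa+a^\top TQTa.$$
The last three terms are respectively at least
$$-v_m^2-(Z_m^\top a)^2,\qquad-\frac{2n}\varepsilon|TQZ_m|^2v_m^2-\frac\varepsilon{2n}|a|^2,\qquad-\frac\varepsilon{2n}|a|^2.$$
The third bound uses $\|Q\|\le\sqrt{n\log n}$. Adding the bounds proves Eq. (13). Taking $v=0$ also shows that $Q_m\preceq A$ for $m\le\sigma$.

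*Step 2: the process reaches $n$.* Let $\mathbb E_{m-1}$ denote expectation given $Z_1,\dots,Z_{m-1}$. Since $\mathbb E_{m-1}\operatorname{tr}Q_m=\operatorname{tr}Q_{m-1}+\varepsilon f_{m-1}$, optional stopping gives
$$\varepsilon\,\mathbb E\sum_{m=1}^{\sigma}f_{m-1}\le\operatorname{tr}A\le C_0n.\tag{14}$$
For $m\le\sigma$ one has $\operatorname{tr}Q_{m-1}^3\le C_0nf_{m-1}$, because $Q_{m-1}\preceq C_0I$. Also, $|Q_{m-1}Z_m|^2$ has conditional $L^4$ norm at most $C_0^2f_{m-1}$. Expanding $\|Q_m\|_F^2$ therefore gives
$$\mathbb E_{m-1}f_m\le f_{m-1}\Big(1+\frac{C(1+f_{m-1})}n\Big).$$
Thus $f_m\exp\big(-\frac Cn\sum_{i=1}^m(1+f_{i-1})\big)$, stopped at $\sigma$, is a nonnegative supermartingale. Its exponent at $\sigma$ is bounded in $L^1$ by Eq. (14). Hence $f_\sigma=O_{\mathbb P}(1)$, and $\sigma=n$ whp.

*Step 3: the values of $\Lambda_l$.* Fix $l$ and include $Z_l$ in the filtration. For $m\le\min(\sigma,l-1)$, the increment of $Z_l^\top Q_mZ_l$ is $\varepsilon|Q_{m-1}Z_l|^2/n\ge0$ plus a martingale difference. This difference is minus the centered version of $(Z_m^\top Q_{m-1}Z_l)^2$. Integrating first over $Z_m$ and then over $Z_l$ bounds its $L^4$ norm by $C(\log n)/n$.

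By Burkholder's inequality, the stopped martingale has $L^4$ norm at most $C(\log n)/\sqrt n$. On $\{l\le\sigma\}$, the last term of $\Lambda_l$ has $L^4$ norm at most $C(\log n)/n$. Consequently
$$\mathbb P\big(\sigma=n,\ \Lambda_l<Z_l^\top Q_0Z_l-1-\varepsilon\big)\le C(\log n)^4/n^2.$$
Take a union bound over $l$, and use Eq. (13) with $m=n$ and $u=0$. ∎

The next lemma is a converse.

**Lemma 6.** *Suppose that $|Z|\prec1$, and that $u^\top Z\prec|u|/\sqrt n$ uniformly in $u$. Fix $\lambda,\delta>0$, and suppose that $\mathbb P(\lambda_1(\mathbf Z\mathbf Z^\top)\ge\lambda+\delta)$ stays bounded away from zero. Then there are functions $\gamma=\gamma_n(Z)\in[0,1/\delta]$ such that, with $\Sigma_\gamma=n\,\mathbb E[\gamma ZZ^\top]$,*
$$\gamma\,\big(Z^\top(I+\Sigma_\gamma)^{-1}Z-\lambda\big)=1+o(1)$$
*uniformly outside an event of probability at most $n^{-1+o(1)}$.*

*Proof.* Choose $\Xi=n^{o(1)}$, tending to infinity, with $\|n\mathbb EZZ^\top\|\le\Xi$ and $\mathbb P(|Z|^2>\Xi)\le1/n$. Put $\eta=\Xi^{-3}$, $\zeta=\lambda+\mathrm i\eta$, and
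$$G=(\mathbf Z\mathbf Z^\top-\zeta)^{-1},\qquad R=I-\mathbf Z^\top G\mathbf Z=-\zeta(\mathbf Z^\top\mathbf Z-\zeta)^{-1}.$$
Both have norm $O(1/\eta)$, and $\operatorname{Im}R\preceq0$. Let $R^{(i)}$ be defined without row $i$. The Schur complement and Sherman–Morrison formulas give
$$\frac1{G_{ii}}=Z_i^\top R^{(i)}Z_i-\zeta,\qquad R=R^{(i)}-G_{ii}R^{(i)}Z_iZ_i^\top R^{(i)},\qquad R=I-\sum_iG_{ii}Z_iZ_i^\top R^{(i)}.$$
Put $\bar R=\mathbb ER^{(1)}$ and $\Gamma(Z)=(Z^\top\bar RZ-\zeta)^{-1}$, so that $|\Gamma|\le1/\eta$.

By the second identity, deleting a row changes $u^\top Ru$, or $u^\top R^{(1)}u$, by $\prec|u|^2/n$. Burkholder's inequality gives $u^\top(R^{(1)}-\bar R)u\prec|u|^2/\sqrt n$. Conditioning on $Z_1$, the first identity then yields $G_{11}-\Gamma(Z_1)\prec n^{-1/2}$. Now take expectations in the third identity between two unit vectors, and use the independence of $Z_1$ and $R^{(1)}$. This gives
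$$\|(I+\Sigma_\Gamma)\bar R-I\|\le n^{-1/2+o(1)},\qquad\Sigma_\Gamma=n\,\mathbb E[\Gamma ZZ^\top].\tag{15}$$

Suppose that $\lambda_1(\mathbf Z\mathbf Z^\top)\ge\lambda+\delta$, and let $v$ be a unit eigenvector of the smallest eigenvalue. All but at most $\eta^{-2}$ indices have $v_i^2\le\eta^2$. For these, the spectral expansion puts $G_{ii}$ within $C\eta$ of $[0,1/\delta]$. So, with probability bounded away from zero, at most $\eta^{-2}$ of the values $\Gamma(Z_i)$ lie farther than $2C\eta$ from this interval. Their number is binomial. By Chebyshev's inequality its success probability is $O(\eta^{-2}/n)=n^{-1+o(1)}$.

Let $\gamma$ be the point of $[0,1/\delta]$ nearest to $\Gamma$. Using Cauchy–Schwarz on the exceptional event,
$$\|\Sigma_\Gamma-\Sigma_\gamma\|\le C\eta\Xi+n^{-1/2+o(1)}.$$
Since $\Sigma_\gamma\succeq0$, Eq. (15) implies $\|\bar R-(I+\Sigma_\gamma)^{-1}\|\le C\eta\Xi$. Substitute these estimates into $\Gamma\,(Z^\top\bar RZ-\zeta)=1$. Off the exceptional event, and when $|Z|^2\le\Xi$, the error is $O(\eta\Xi^2)=o(1)$. ∎

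## 5 The Large-System Limit

### 5.1 The lower bounds

Let $\gamma>0$ be a function of $x$ whose moments are bounded uniformly in $t$, and fix a small $\varepsilon>0$. By Eqs. (11) and (12), Lemma 5 applies to $Z=\sqrt\gamma\,\phi$ and the matrix $A[\varepsilon I]\preceq A$. Combined with Lemma 4, it shows that whp
$$\lambda_0(K)\ge\min_i\Big\{h_i^\top M(N)h_i-\frac{1+\varepsilon}{\gamma_i}\Big\}-t^{-c},\qquad N=\mathbb E[\gamma hh^\top]+3\varepsilon I.\tag{16}$$

*Fixed $k$.* Since $z\psi_k(z)$ is strictly increasing and $\psi_k$ is continuous, it suffices to consider pairs $(s,z)$ for which the constraint in Eq. (1) is strict. Choose
$$\frac1\gamma=\psi_k(z)\big(s+(1-2\varepsilon)\xi\big).$$
The Gaussian limit of $g$ gives $N\to\alpha\Pi+\beta P$. As $\varepsilon\to0$,
$$\alpha\to\frac{F(s)}{\psi_k(z)},\qquad\theta\beta\to\frac{q(1-sF(s))}{(k-1)\psi_k(z)}<z.$$
For small $\varepsilon$ one therefore has $\psi_k(\theta\beta)\ge\psi_k(z)$. When Eq. (7) is inserted into Eq. (16), the coefficient of $\xi_i$ is eventually positive. Hence, whp,
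$$\lambda_0(K)\ge\frac p{q\alpha}-(1+\varepsilon)s\psi_k(z)-o(1).$$
Let $\varepsilon\to0$ and use Lemma 3. This is the lower bound in Theorem 2.

*Diverging $k$.* Fix $\gamma_0>0$. Set $\gamma=\gamma_0$ if $\xi\ge1-\varepsilon$, and $\gamma=k^2$ otherwise. By Eq. (9), the second case has probability $O(k^{-r})$ for every $r$. Thus $\|\gamma-\gamma_0\|_r\to0$ for every $r$, and $\|N-\gamma_1I\|\to0$ with $\gamma_1=\gamma_0+3\varepsilon$. By Eqs. (7) and (16), whp $\lambda_0(K)$ is at least the smaller of
$$\frac y{\gamma_1}+(1-\varepsilon)\psi(\theta\gamma_1)-\frac{1+\varepsilon}{\gamma_0}-o(1)\tag{17}$$
and
$$(1-o(1))\Big(\frac y{\gamma_1}+\psi(\theta\gamma_1)\min_i\xi_i\Big)-\frac2{k^2}-t^{-c}.\tag{18}$$
Lemma 2 gives $\min_i\xi_i\ge\rho-o_{\mathbb P}(1)$. Letting $\varepsilon\to0$ and using Lemma 3 proves the lower bound in Theorem 3. These estimates also hold when $y\to1$.

### 5.2 The upper bounds

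In both Theorems 2 and 3, the limit of $py$ is less than 1. Suppose that, for some $\lambda,\delta>0$, the probability of $t\lambda_0/\tau^2\ge\lambda+3\delta$ stays bounded away from zero along a subsequence. It suffices to deduce $\lambda\le L_k(q)$ or $\lambda\le L$, respectively. By Lemma 3, the probability of $\lambda_1(K)\ge\lambda+2\delta$ also stays bounded away from zero.

*Truncation of $A$.* Let $A^+$ be the pseudoinverse. I claim that whp
$$|u|^2\le t^{o(1)}\big(u^\top A^+u+|\Phi u|^2\big)\qquad\text{for all }u\in\operatorname{ran}A.\tag{19}$$
Write $u=e_0\otimes u_0+u_1$ with $u_1=(P\otimes I)u$. Three estimates give the claim.

1. Since $A\preceq A^\circ$ and $PA_jP\preceq\theta(\log t)P$, one has $|u_1|^2\le\theta(\log t)\,u^\top A^+u$.
2. The vector $u_1$ is orthogonal to $\mu$, and $|\phi|^2\prec1/\theta$. The matrix Chernoff bound on $\mu^\perp$ gives $|\Phi u_1|^2\le t^{o(1)}|u_1|^2/\theta$.
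3. Since $u\in\operatorname{ran}A^\circ$, the vector $u_0$ is supported on the $(p+o(1))t$ columns that were drawn. The Bai–Yin theorem gives $|\Phi(e_0\otimes u_0)|=|\mathbf Xu_0|/\sqrt n\ge c|u_0|$. If $y\to0$, apply it to $\lfloor n/2t\rfloor$ disjoint blocks of $2t$ rows. By Markov's inequality, whp at least half of them have smallest singular value at least $c\sqrt t$.

By the min–max principle, $\lambda_1(K)\ge\lambda+2\delta$ means that $|\Phi u|^2\ge(\lambda+2\delta)u^\top A^+u$ on some $(n-1)$-dimensional subspace of $\operatorname{ran}A$. On this subspace Eq. (19) gives $|u|^2\le t^{o(1)}|\Phi u|^2$. Moreover $A[\eta I]^+=A^++\eta I$ on $\operatorname{ran}A$. One can therefore choose a deterministic $\eta\to0$, with $1/\eta\le t^{o(1)}$, such that $\lambda_1(\Phi A[\eta I]\Phi^\top)\ge\lambda+\delta$ with probability bounded away from zero.

By Eqs. (11) and (12), Lemma 6 applies to $Z=A[\eta I]^{1/2}\phi$. Together with Lemma 4, it provides a function $\gamma$ of $x$, with values in $[0,1/\delta]$, such that
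$$\gamma\,\big(h^\top M(N)h-\lambda\big)=1+o(1),\qquad N=\mathbb E[\gamma hh^\top]+\eta I,\tag{20}$$
outside an event of probability at most $n^{-1+o(1)}$.

*Nondegeneracy of $N$.* The trace of $NA_j[N]$ is the sum of $s^2/(1+s^2)$ over the singular values $s$ of $\sqrt\theta N^{1/2}SW_j^{1/2}$. Replacing $S$ by $P$ is a change of rank at most one, so interlacing gives
$$\operatorname{tr}(NA_j[N])\le1_{\{w_j\ne0\}}+\theta\operatorname{tr}(NPW_jP).$$
Summing over $j$ and using Eq. (20),
$$1-o(1)\le\mathbb E[\gamma\,h^\top M(N)h]\le\operatorname{tr}(NM(N))\le py+\mathbb E[\gamma\xi]+o(1).$$
Thus $\mathbb E[\gamma\xi]\ge c$. Since $\gamma$ and $\mathbb E\xi^2$ are bounded, $\mathbb P(\gamma\ge c')\ge c'$ for some $c'>0$. For unit vectors $v$, every limit law of $v^\top h$ is a possibly degenerate Gaussian with second moment 1, so it has no atom at zero. It follows that $N\succeq cI$, and hence $\|M(N)\|\le C$.

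*Fixed $k$.* Pass to a subsequence on which $M(N)\to M_\infty$. The Gaussian limit of $g$ has full support in $e_0^\perp$, so Eq. (20) implies $h^\top M_\infty h\ge\lambda+\delta$ for every $h=e_0+g$ with $g\perp e_0$. It also implies
$$N\to\mathbb E[\gamma_\infty hh^\top],\qquad\gamma_\infty(g)=\frac1{h^\top M_\infty h-\lambda},$$
where from here on $g$ is exactly Gaussian.

Let $\gamma_*(g)>0$ be the minimum of $\gamma_\infty$ on the sphere of radius $|g|$ in $e_0^\perp$. Then
$$\lim N\succeq\mathbb E[\gamma_*hh^\top]=\alpha\Pi+\beta P,\qquad\alpha=\mathbb E\gamma_*,\qquad\beta=\frac k{k-1}\mathbb E[\gamma_*\xi].$$
Put $z=\theta\beta$, and define $s$ by $\lambda=p/(q\alpha)-s\psi_k(z)$. Monotonicity of $M$ and Eq. (7) give
$$1/\gamma_\infty\le\psi_k(z)(s+\xi).$$
Taking $g=0$ shows that $s>0$. The right side depends only on $|g|$, so it also bounds $1/\gamma_*$. Therefore
$$\alpha\ge\frac{F(s)}{\psi_k(z)},\qquad z\ge\frac{q(1-sF(s))}{(k-1)\psi_k(z)}.$$
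The pair $(s,z)$ is thus admissible in Eq. (1), and
$$\lambda\le\psi_k(z)\Big(\frac p{qF(s)}-s\Big)\le L_k(q).$$
This proves the convergence in Theorem 2.

*Diverging $k$.* Write $M=M(N)$. Since $\sum_jW_j=tI$, one has $0\preceq PMP\preceq P/k$. As $M$ is positive semidefinite and bounded, both $\|PMP\|_F$ and $|PMe_0|$ are $O(k^{-1/2})$. By Eq. (9), the variable $h^\top Mh$ has bounded mean and variance $O(1/k)$.

Eq. (20) now shows that, along a subsequence, $\gamma$ converges in probability to a constant $\gamma_0>0$. Hence $\|N-\gamma_0I\|\to0$, and Eq. (7) becomes
$$h^\top Mh=(1+o(1))\Big(\frac y{\gamma_0}+\psi(\theta\gamma_0)\xi\Big).$$
Since $\xi\to1$ in probability, Eq. (20) gives $\lambda=\psi(\theta\gamma_0)-(1-y)/\gamma_0$.

For $u>\rho$, Lemma 2 shows that $\{\xi\le u\}$ is more likely than the exceptional event of Eq. (20). Some row value with $\xi\le u$ therefore satisfies $h^\top Mh>\lambda$. Letting $u\downarrow\rho$ gives $\lambda\le\rho\psi(\theta\gamma_0)+y/\gamma_0$. Thus $\lambda\le L$, which proves Theorem 3. ∎

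### 5.3 The transition point

Fix $k$, and let $m$ count the nonzero coordinates of $\omega$. Then $\mathbb E(m-1)_+=q_c-p$. When $\omega_b>0$, one has $z\nu_b=1-1/(z\omega_b)+O(z^{-2})$ uniformly. Eq. (6) gives, as $z\to\infty$,
$$(k-1)z\psi_k(z)=q_c-p-\frac{a_k}z+O(z^{-2}),\qquad a_k=\mathbb E\sum_{b:\,\omega_b>0}\frac{1-1/m}{\omega_b}>0.\tag{21}$$

Put $u=p-qsF(s)$. The objective and the constraint in Eq. (1) become
$$\frac{\psi_k(z)\,u}{qF(s)}\qquad\text{and}\qquad(k-1)z\psi_k(z)\ge q-p+u.$$
The function $sF(s)$ increases continuously from 0 to 1, so $u$ takes every value in $(0,p)$. The left side of the constraint increases to $q_c-p$. An admissible pair with $u>0$ therefore exists exactly when $q<q_c$.

Now let $\Delta=q_c-q\downarrow0$. Admissible pairs with $u>0$ have $u<\Delta$, $z\to\infty$ and $s\to s_c$, where $q_cs_cF(s_c)=p$. For given $u$, the best $z$ is the smallest admissible one, and Eq. (21) gives $1/z=(1+o(1))(\Delta-u)/a_k$. Uniformly in $u$, the objective is then
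$$(1+o(1))\frac{(q_c-p)s_c}{(k-1)\,p\,a_k}\,u(\Delta-u).$$
Maximizing over $u$ yields $L_k(q)\sim c_k\Delta^2$ with
$$c_k=\frac{(q_c-p)s_c}{4(k-1)\,p\,a_k}.\tag{22}$$
This completes the proof of Theorem 2. ∎

It remains to prove Theorem 1. Above the threshold, it suffices to show that every subsequence has a further subsequence along which $n\lambda_0\ge c$ whp, for some $c>0$. For constant $k$ this follows from Theorem 2.

If $k\to\infty$, the limit of $\theta$ is below $1-1/e$. Then $\gamma\psi(\theta\gamma)$ exceeds 1 for large $\gamma$, so the expression in Eq. (17) has a positive limit for large $\gamma_0$ and small $\varepsilon$. If $\rho>0$, the expression in Eq. (18) is also bounded below by a positive constant whp. If $\rho=0$, then $k=o(\log n)$ and $y=1/(\theta k)\ge1/k$. In that case Eq. (18) is at least $cy$, and the error $t^{-c}$ in Lemma 3 is negligible. In both cases $t\lambda_0\ge cy$ whp, as required.

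Below the threshold, let $u_b$ be the number of distinct columns in copy $b$. The $u_b$ are independent, with mean $(1-1/e)t+O(1)$ and variance $O(t)$ [20]. As in Ref. [5], the rank of $\langle\mathbf C\rangle$ is at most $\sum_b(u_b-1)$. By Chebyshev's inequality this is less than $n$ whp. ∎

## 6 Discussion

The bootstrap average has two scales in $k$. It becomes invertible at $k\simeq1.58\,n/t$, for discrete as well as continuous entries, and at fixed $k$ the gap opens quadratically. The full gap $(\kappa-1)/(4t)$ requires $k$ to be much larger than both $n/t$ and $\log n$. For Gaussian data at fixed $q>1$, Eq. (3) gives $\lambda_0\sim1/(2n)$ when $1\ll k\ll\log n$, and $\lambda_0\sim1/(2t)$ when $k\gg\log n$. The midpoint is reached at $k\simeq10.4\log n$.

The theorems do not cover correlated objects, laws with infinite moments, the symmetric two-point law, or $n$ of order $t^2$ and above. When $n/t\to\infty$ and $k=o(\log n)$ is above the threshold, they give $1/\lambda_0=O_{\mathbb P}(n)$ and $t\lambda_0\to0$, but not the exact constant. Among these questions, correlated objects matter most for applications to risk.
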